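# Straight Lines in Fibers: Short Proofs for the Landscape of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trager, Kohn and Bruna (2020) described the loss landscape of a linear network by separating the geometry of its functional space from that of its parameterization. Their central result is that, for a smooth convex loss, every non-global local minimum has maximal rank and comes from a local minimum in functional space. We give a short proof that treats all architectures at once. Through any rank-deficient parameter we draw a line along which the network computes the same function, and on this line one partial derivative of the loss is a polynomial with an explicit leading coefficient. We also give short proofs of their three accompanying theorems, on the differential of matrix multiplication, on the components of its fibers, and on the quadratic loss. In particular, two line segments retract each fiber onto a product of Stiefel manifolds, which determines its homotopy type as well as its number of components.

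## 1 Introduction

Linear networks are the simplest models in which depth makes training non-convex, so they are a natural place to ask where non-global ("bad") local minima come from. Their loss is a composition

$$L:\ \{\text{tuples of matrices}\}\xrightarrow{\ \mu\ }\{\text{matrices of rank at most } r\}\xrightarrow{\ \ell\ }\mathbb R,$$

where $\mu$ multiplies the matrices and $r$ is the smallest width. Trager, Kohn and Bruna (2020), henceforth TKB, showed that for convex $\ell$ the rank constraint is the only source of bad minima (their Propositions 9 and 10). We regard this as their main theorem, and it is Theorem 6 below. Their section of main results also contains three statements labelled as theorems (Theorems 4, 5 and 12), and we prove these in full as well.

Our starting point is that the fibers of $\mu$, although they can be singular, contain many straight lines. Choosing the right lines removes most of the case distinctions and inductions from the existing proofs. We use only linear algebra, calculus, and the fact that $\mathrm{GL}(n,\mathbb R)$ has two path components, distinguished by the sign of the determinant.

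**Related Work.** For the quadratic loss, the absence of bad minima goes back to Baldi & Hornik (1989) and Kawaguchi (2016). Lejay et al. (2026) give a recent proof for full-rank input data.

For general convex losses, the shortest earlier argument we know has two stages. Laurent & von Brecht (2018) treat networks without a bottleneck, using rank-one perturbations that preserve the product and removing the layers inductively. Zhang (2019) cuts a general network at its bottleneck, applies their theorem to the halves, and then runs a second inductive construction. TKB adapt Zhang's argument. The rank-one perturbations in our proof come from these works. What we add is to apply them simultaneously on both sides of one well-chosen layer, so that a single leading coefficient replaces both stages. Transferring local minima at points of maximal rank is a standard step (Lu & Kawaguchi, 2017; Zhang, 2019).

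The fibers of $\mu$ were studied further by Shewchuk & Bhattacharya (2024) and by Pepin Lehalleur & Rimányi (2024), who refer to TKB for the real components. The frames we use correspond to the longest intervals in their decompositions. For invertible square matrices the fiber is a product of general linear groups (see, e.g., Zhao et al., 2025), and Lindsey & Menon (2025) flow it onto the balanced factorizations. Our telescoping products resemble the parameterization of balanced networks in Menon & Yu (2025), who note that Stiefel manifolds appear in lower rank. Moving a layer within an affine set of solutions is also a familiar device (Nguyen, 2019). We have not seen the retraction in Theorem 4 elsewhere.

The critical points of low-rank approximation are classical (Helmke & Shayman, 1995), and the ratios of singular values in our Hessian are the curvatures computed by Feppon & Lermusiaux (2018). That weighted approximation can have bad minima is also known (Srebro & Jaakkola, 2003). For this part we claim only a short derivation.

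*Table 1: The proofs compared.*

| Result in TKB | Proof in TKB | Proof here |
|---|---|---|
| Bad minima are pure (Props. 9, 10) | two cases, each with an induction over layers | one line and one leading coefficient |
| Components of fibers (Thm. 5) | four propositions, four corollaries, three claims | two segments |
| Differential (Thm. 4) | a general rank formula and four propositions | one inequality and a local section |
| Quadratic loss (Thm. 12) | descent curves and the characteristic polynomial of a full Hessian | quadratic forms in two variables |

**Main contributions.**

- We prove that bad minima are pure without distinguishing between architectures and without computing the rank of $d\mu$.
- We count the components of all fibers by one construction, which also gives their homotopy type.
- We obtain from one Taylor expansion both the good behavior of the quadratic loss and explicit convex losses with bad minima for every non-filling architecture. TKB illustrated the latter numerically.

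**Notation.** Matrices carry the Frobenius inner product. If $X$ has independent columns, we put $X^+=(X^TX)^{-1}X^T$. This depends continuously on $X$, we have $X^+X=I$, and $XX^+$ is the orthogonal projection onto the column space of $X$. Empty matrices and blocks are allowed.

## 2 Preliminaries

### 2.1 Linear networks and their critical points

Fix widths $d_0,\dots,d_h\ge1$. We assume $h\ge2$, since $\mu$ is the identity when $h=1$. A parameter is a tuple $\theta=(W_h,\dots,W_1)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, and $\mu(\theta)=W_h\cdots W_1$. We write

$$W_{\le i}=W_i\cdots W_1,\qquad W_{<i}=W_{\le i-1},\qquad W_{>i}=W_h\cdots W_{i+1},$$

where empty products are identity matrices.

Let $\mathcal M_e$ be the set of $d_h\times d_0$ matrices of rank at most $e$, and put $r=\min_i d_i$ and $m=\min(d_0,d_h)$. The image of $\mu$ is $\mathcal M_r$, as one sees by padding a rank factorization with zeros. The architecture is *filling* if $r=m$, and *non-filling* otherwise. In the filling case $\mathcal M_r$ is the whole matrix space. In the non-filling case its smooth points are the matrices of rank exactly $r$. Critical points of a function on $\mathcal M_r$ are by convention smooth points, whereas local minima may be arbitrary points.

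Throughout, $\ell:\mathbb R^{d_h\times d_0}\to\mathbb R$ is differentiable and $L=\ell\circ\mu$.

**Definition 1** (TKB). A critical point $\theta$ of $L$ is *pure* if $\mu(\theta)$ is critical for $\ell|_{\mathcal M_r}$, and *spurious* otherwise. It is a *saddle* if it is neither a local minimum nor a local maximum.

### 2.2 A chart on determinantal varieties

Let $\overline W$ have rank $e$. In suitable orthonormal bases it equals $\left[\begin{smallmatrix}S&0\\0&0\end{smallmatrix}\right]$, with $S$ invertible of size $e$. A nearby matrix $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ has rank $e+\operatorname{rk}(D-CA^{-1}B)$. Hence the points of $\mathcal M_e$ near $\overline W$ are the matrices

$$\begin{bmatrix}A&B\\C&CA^{-1}B\end{bmatrix}
=\begin{bmatrix}AS^{-1}&0\\CS^{-1}&I\end{bmatrix}
\begin{bmatrix}S&0\\0&0\end{bmatrix}
\begin{bmatrix}I&A^{-1}B\\0&I\end{bmatrix},\tag{1}$$

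with $(A,B,C)$ near $(S,0,0)$. The tangent space $T_{\overline W}\mathcal M_e$ is therefore given by $D=0$, and has dimension $e(d_h+d_0-e)$. A matrix is normal to it exactly when its column and row spaces are orthogonal to those of $\overline W$.

**Lemma 2.** *Suppose that $\overline W=\mu(\theta)$ has rank $e$. There is a smooth map $\tau$ from a neighborhood of $\overline W$ in $\mathcal M_e$ to parameter space such that $\tau(\overline W)=\theta$ and $\mu\circ\tau=\mathrm{id}$.*

*Proof.* Formula (1) writes each nearby $W\in\mathcal M_e$ as $P\overline WR$, where $P$ and $R$ depend smoothly on $W$ and are identity matrices at $W=\overline W$. Put $\tau(W)=(PW_h,W_{h-1},\dots,W_2,W_1R)$. ∎

## 3 Main results

We first state the results about $\mu$ alone, and then those about the loss. All proofs are in the appendix. The proof of the main theorem, in Appendix A.3, uses nothing beyond Section 2.

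### 3.1 The matrix multiplication map

We begin with the points where the differential has maximal rank.

**Theorem 3** (TKB, Theorem 4). *Let $\overline W=\mu(\theta)$ have rank $e$. The image of $d\mu(\theta)$ contains $T_{\overline W}\mathcal M_e$. Its dimension is at most $\dim\mathcal M_r=r(d_h+d_0-r)$, and equality is characterized as follows.*

- *(Filling case) Equality holds if and only if each $0<i<h$ satisfies $\operatorname{rk}W_{>i}=d_h$ or $\operatorname{rk}W_{\le i}=d_0$.*
- *(Non-filling case) Equality holds if and only if $e=r$.*

To describe the fibers, let $\mathrm{St}(e,d)$ be the non-compact Stiefel manifold of $d\times e$ matrices of rank $e$, which we call *frames*. A factorization of $\overline W$ carries a basis of the row space of $\overline W$ to a frame in each hidden layer. Up to homotopy, these frames are all the information in the factorization.

**Theorem 4** (extends TKB, Theorem 5). *Let $\overline W$ have rank $e\le r$. The fiber $\mu^{-1}(\overline W)$ deformation retracts onto a subspace homeomorphic to*

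$$\mathrm{St}(e,d_1)\times\dots\times\mathrm{St}(e,d_{h-1}).$$

*In particular, it is path-connected if $e<r$. If $e=r$, it has exactly $2^b$ path components, where $b=\#\{0<i<h: d_i=r\}$.*

### 3.2 Application to the loss landscape

The next statement disposes of all rank-deficient parameters. It does not require convexity.

**Proposition 5** (extends TKB, Proposition 9). *Suppose that $\overline W=\mu(\theta)$ has rank less than $r$ and that $\nabla\ell(\overline W)\ne0$. Then $\mu^{-1}(\overline W)$ contains a line through $\theta$ on which at most $h-1$ points are critical for $L$. In particular, if $\theta$ is critical, then it is a saddle.*

The scalar case shows the mechanism. If all widths are $1$ and $\theta=(w_h,\dots,w_2,0)$, the product vanishes on the line $(w_h+t,\dots,w_2+t,0)$. On this line $\partial L/\partial w_1=\ell'(0)\prod_{j\ge2}(w_j+t)$, which has at most $h-1$ zeros.

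Proposition 5 and Lemma 2 give the main theorem.

**Theorem 6** (TKB, Proposition 10). *Let $\ell$ be convex and differentiable. Then $\theta$ is a local minimum of $L$ if and only if $\mu(\theta)$ is a local minimum of $\ell|_{\mathcal M_r}$. Every non-global local minimum $\theta$ of $L$ satisfies $\operatorname{rk}\mu(\theta)=r$ and is pure. In particular, $L$ has non-global local minima if and only if $\ell|_{\mathcal M_r}$ does, and it has none in the filling case.*

### 3.3 Quadratic losses

Let $Q=U\Sigma V^T$ be a singular value decomposition (SVD) of a $d_h\times d_0$ matrix, with singular values $\sigma_1\ge\dots\ge\sigma_m$. For $\mathcal I\subset\{1,\dots,m\}$, let $\mathcal I^c$ be its complement in $\{1,\dots,m\}$. Let $\Sigma_{\mathcal I}$ be obtained from $\Sigma$ by replacing $\sigma_i$ with zero for $i\in\mathcal I^c$, and put $Q_{\mathcal I}=U\Sigma_{\mathcal I}V^T$. The *index* of a critical point is the number of negative eigenvalues of the Hessian in a chart.

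**Theorem 7** (TKB, Theorem 12). *Every local minimum of $f_Q(W)=\|W-Q\|^2$ on $\mathcal M_r$ is global. If the $\sigma_i$ are distinct and positive, the critical points are exactly the $\binom mr$ matrices $Q_{\mathcal I}$ with $\#\mathcal I=r$, and*

$$\operatorname{index}(Q_{\mathcal I})=\#\{(j,i)\in\mathcal I\times\mathcal I^c: j>i\}.$$

*In that case $Q_{\{1,\dots,r\}}$ is the only local minimum.*

The same computation applies to the strictly convex losses

$$\ell_\lambda(W)=\sum_{i=1}^m(w_{ii}-\sigma_i)^2+\lambda\sum_{i\ne j}w_{ij}^2\qquad(\lambda>0),\tag{2}$$

where $w_{ij}$ are the entries of $W$. Note that $\ell_1=f_\Sigma$. Any weight $\lambda>1$ is enough to allow bad minima.

**Corollary 8.**

1. *If $\ell(W)=\|WX-Y\|^2$, with arbitrary data matrices $X$ and $Y$, then all local minima of $L$ are global.*
2. *If the architecture is non-filling and $\lambda>\sigma_1>\dots>\sigma_m>1$, then $\ell_\lambda|_{\mathcal M_r}$ has at least $\binom mr-1\ge1$ non-global local minima. All their factorizations are non-global local minima of $\ell_\lambda\circ\mu$.*

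## 4 Conclusions

Two elementary constructions inside the fibers of $\mu$ account for the effect of the parameterization on the minima of a linear network. A line of rank-one perturbations shows that bad minima have maximal rank, and a path made of two segments determines the homotopy type of each fiber. The remaining statements follow from the chart (1) and the formula for $d\mu$. It would be interesting to know whether similar lines exist for convolutional or polynomial networks, where the fibers are more constrained.

## References

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

F. Feppon and P. F. J. Lermusiaux. A geometric approach to dynamical model order reduction. *SIAM J. Matrix Anal. Appl.*, 39(1), 2018.

U. Helmke and M. A. Shayman. Critical points of matrix least squares distance functions. *Linear Algebra Appl.*, 215, 1995.

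K. Kawaguchi. Deep learning without poor local minima. arXiv:1605.07110, 2016.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018. arXiv:1712.01473.

A. Lejay, L. Lenotre and S. Toubra. The thalweg and the loss landscape of deep linear networks without Hessians. arXiv:2611.26671, 2026.

K. Lindsey and G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.

H. Lu and K. Kawaguchi. Depth creates no bad local minima. arXiv:1702.08580, 2017.

G. Menon and T. Yu. An entropy formula for the deep linear network. arXiv:2509.09088, 2025.

Q. Nguyen. On connected sublevel sets in deep learning. arXiv:1901.07417, 2019.

S. Pepin Lehalleur and R. Rimányi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.

J. R. Shewchuk and S. Bhattacharya. The geometry of the set of equivalent linear neural networks. arXiv:2404.14855, 2024.

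N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.

M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020. arXiv:1910.01671.

L. Zhang. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.

B. Zhao, N. Dehmamy, R. Walters and R. Yu. Understanding mode connectivity via parameter space symmetry. arXiv:2505.23681, 2025.

## A Appendix

### A.1 Proof of Theorem 3

Differentiating $\mu\circ\tau=\mathrm{id}$ in Lemma 2 shows that the image of $d\mu(\theta)$ contains $T_{\overline W}\mathcal M_e$. Next, we have

$$d\mu(\theta)(\dot W_h,\dots,\dot W_1)=\sum_{i=1}^hW_{>i}\,\dot W_i\,W_{<i}.$$

Fix $0<k<h$, and let $u^TW_{>k}=0$ and $W_{\le k}v=0$. Then $u^T$ annihilates the terms with $i\le k$, and $v$ annihilates those with $i>k$. Thus $uv^T$ is orthogonal to the image, which gives

$$\operatorname{rk}d\mu(\theta)\le d_hd_0-(d_h-\operatorname{rk}W_{>k})(d_0-\operatorname{rk}W_{\le k}).\tag{3}$$

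*Filling case.* Here $\dim\mathcal M_r=d_hd_0$, so the stated condition is necessary by (3). Suppose that it holds, and take the least $i\ge1$ for which $W_{>i}$ is surjective; this exists because $W_{>h}=I$. Then $W_{<i}$ is injective, either because $i=1$ or by the condition at $i-1$. So the single term $W_{>i}\dot W_iW_{<i}$ already takes every value.

*Non-filling case.* Choose $0<k<h$ with $d_k=r$. The two factors in (3) are at least $d_h-r>0$ and $d_0-r>0$, so $\operatorname{rk}d\mu(\theta)\le r(d_h+d_0-r)$. Equality forces $W_{\le k}$ to be onto $\mathbb R^r$ and $W_{>k}$ to be injective, and hence $e=r$. Conversely, if $e=r$, then equality holds because the image contains $T_{\overline W}\mathcal M_r$. ∎

### A.2 Proof of Theorem 4

Let $F=\mu^{-1}(\overline W)$ and $\mathcal S=\prod_{0<i<h}\mathrm{St}(e,d_i)$. Fix a matrix $X_0$ whose columns are a basis of the row space of $\overline W$, and put $X_h=\overline WX_0$. Then $X_h$ has rank $e$ and $\overline W=X_hX_0^+$.

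For $X=(X_1,\dots,X_{h-1})\in\mathcal S$, consider the affine space

$$E_X=\{(V_h,\dots,V_1):\ V_1=X_1X_0^+,\ \ V_iX_{i-1}=X_i\ \text{ for }2\le i\le h\}.$$

Each of its points has product $X_hX_0^+=\overline W$, so $E_X\subset F$. It contains the point

$$s(X)=(X_hX_{h-1}^+,\ \dots,\ X_1X_0^+).$$

Conversely, for $\theta\in F$ put $p(\theta)=(W_{\le i}X_0)_{0<i<h}$. This lies in $\mathcal S$, because $W_{>i}W_{\le i}X_0=X_h$ has rank $e$. The maps $s$ and $p$ are continuous, and $p\circ s=\mathrm{id}$ by telescoping. So $s(\mathcal S)$ is homeomorphic to $\mathcal S$.

Given $\theta\in F$, let $X=p(\theta)$ and follow the two segments

$$\theta\ \longrightarrow\ (W_h,\dots,W_2,\,X_1X_0^+)\ \longrightarrow\ s(X).$$

The second segment lies in $E_X\subset F$, since its endpoints do. The first joins two points of $F$ that differ only in one layer, so it lies in $F$ because $\mu$ is linear in that layer. This path depends continuously on $\theta$ and is constant when $\theta\in s(\mathcal S)$. It is therefore a deformation retraction of $F$ onto $s(\mathcal S)$. (When $e=0$, the space $\mathcal S$ is a point and $s(\mathcal S)=\{0\}$.)

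If $d=e\ge1$, then $\mathrm{St}(e,d)=\mathrm{GL}(e,\mathbb R)$ has two path components. If $d>e$, every frame extends to a square matrix of positive determinant. Then $\mathrm{St}(e,d)$ is path-connected, being a continuous image of the set of such matrices. Hence $F$ has $2^{\#\{0<i<h\,:\,d_i=e\}}$ path components. The exponent is $b$ if $e=r$, and $0$ if $e<r$. ∎

### A.3 Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Put $G=\nabla\ell(\overline W)$, and let $k$ be the first index with $\operatorname{rk}W_{\le k}<r$. Then $1\le k\le h$. The rank drops at layer $k$, so some vector $x$ satisfies $W_{<k}x\ne0$ and $W_{\le k}x=0$. Choose nonzero vectors $z_j\in\mathbb R^{d_j}$, for $0\le j\le h$, such that

$$z_j=W_{\le j}x\quad(0<j<k),\qquad z_j^TW_{\le j}=0\quad(k\le j<h),\qquad z_h^TGz_0\ne0.$$

The second choice is possible because $\operatorname{rk}W_{\le j}<r\le d_j$ for $j\ge k$, and the third because $G\ne0$. Define the line $\theta(t)$ by keeping $W_k$ fixed and setting

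$$W_j(t)=W_j+t\,z_jz_{j-1}^T\qquad(j\ne k).$$

We compute $\mu(\theta(t))$ by multiplying outwards from layer $k$. For $j=k-1,\dots,1$, the perturbation of layer $j$ disappears because $W_k\cdots W_{j+1}z_j=W_{\le k}x=0$. Then, for $j=k+1,\dots,h$, it disappears because $z_{j-1}^TW_{\le j-1}=0$. Thus $\mu(\theta(t))=\overline W$ for all $t$.

By the chain rule, the derivative of $L$ at $\theta(t)$ with respect to layer $k$, in the direction $z_kz_{k-1}^T$, is

$$\big\langle G,\ W_h(t)\cdots W_{k+1}(t)\;z_kz_{k-1}^T\;W_{k-1}(t)\cdots W_1(t)\big\rangle.$$

This is a polynomial in $t$ of degree $h-1$, with leading coefficient

$$\big\langle G,\ (z_hz_{h-1}^T)\cdots(z_1z_0^T)\big\rangle=z_h^TGz_0\prod_{0<j<h}\|z_j\|^2\ne0.$$

So at most $h-1$ points of the line are critical.

Finally, $L$ is constant on the line. If $\theta$ were a local minimum or maximum, then $\theta(t)$ would be one too for all small $t$, giving infinitely many critical points. ∎

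*Proof of Theorem 6.* Put $\overline W=\mu(\theta)$. If $\overline W$ is a local minimum of $\ell|_{\mathcal M_r}$, then $\theta$ is a local minimum of $L$ by continuity of $\mu$.

Conversely, let $\theta$ be a local minimum of $L$. If $\nabla\ell(\overline W)=0$, then $\overline W$ and $\theta$ are global minima by convexity. Otherwise, Proposition 5 gives $\operatorname{rk}\overline W=r$. By Lemma 2 we then have $\ell|_{\mathcal M_r}=L\circ\tau$ near $\overline W$, so $\overline W$ is a local minimum of $\ell|_{\mathcal M_r}$. Being a smooth point, it is critical, and so $\theta$ is pure.

Since $\mu$ maps onto $\mathcal M_r$, global minima also correspond. In the filling case, $\ell|_{\mathcal M_r}$ is a convex function on a vector space, so its local minima are global. ∎

### A.4 Proofs of Theorem 7 and Corollary 8

Both proofs use the following expansion of the loss (2). Let $\#\mathcal I=r$, with $\sigma_j>0$ for $j\in\mathcal I$. Use the chart (1) at $\Sigma_{\mathcal I}$, listing the rows and columns in $\mathcal I$ first. The coordinates are the entries of $W-\Sigma_{\mathcal I}$ whose row or column index lies in $\mathcal I$. We write $O(n)$ for terms of order at least $n$ in these coordinates.

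The other entries of $W$ form the block $CA^{-1}B=CS^{-1}B+O(3)$. Their squares are therefore $O(4)$, and

$$w_{ii}=\sum_{j\in\mathcal I}\frac{w_{ij}w_{ji}}{\sigma_j}+O(3)\qquad(i\in\mathcal I^c).$$

Substituting in (2) gives

$$\ell_\lambda=\sum_{i\in\mathcal I^c}\sigma_i^2+\sum_{(j,i)\in\mathcal I\times\mathcal I^c}\Big(\lambda w_{ij}^2+\lambda w_{ji}^2-2\frac{\sigma_i}{\sigma_j}w_{ij}w_{ji}\Big)+q+O(3),\tag{4}$$

where $q$ is a positive definite diagonal form in the coordinates not displayed. There is no linear term, so $\Sigma_{\mathcal I}$ is critical. The forms in parentheses involve disjoint pairs of variables, and their eigenvalues are $\lambda\pm\sigma_i/\sigma_j$.

*Proof of Theorem 7.* If $r=m$, the only critical point is the minimum $Q$, and the statement is clear. Assume $r<m$.

The critical points are found by the usual argument, which is also the one in TKB. By Section 2.2, a matrix $W$ of rank $r$ is critical exactly when $W$ and $Q-W$ have orthogonal column spaces and orthogonal row spaces. This says that their compact SVDs together form a compact SVD of $Q$. Equivalently, $W=Q_{\mathcal I}$ for some SVD of $Q$ and some set $\mathcal I$ indexing $r$ positive singular values. In the bases of that SVD we have $f_Q=\ell_1$, so (4) shows that the index of $W$ is

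$$\#\{(j,i)\in\mathcal I\times\mathcal I^c:\ \sigma_i>\sigma_j\}.\tag{5}$$

A local minimum of rank $r$ has index zero, so by (5) its value is $\sum_{i>r}\sigma_i^2$. A local minimum $W$ of smaller rank must equal $Q$. Indeed, otherwise moving one entry of $W$ towards that of $Q$ would lower $f_Q$ without leaving $\mathcal M_r$. Its value is then $0=\sum_{i>r}\sigma_i^2$. So all local minima have the same value. A global minimum exists because $\mathcal M_r$ is closed, and hence all local minima are global.

If the $\sigma_i$ are distinct and positive, then $Q_{\mathcal I}$ does not depend on the choice of SVD. This gives exactly $\binom mr$ critical points, and (5) is the stated index. Since $Q\notin\mathcal M_r$, a local minimum has rank $r$ and index zero, so it is $Q_{\{1,\dots,r\}}$. ∎

*Proof of Corollary 8.* (1) We may assume $X\ne0$. Write $X=KZ^T$, where $K$ has $n=\operatorname{rk}X$ independent columns and $Z^TZ=I_n$. Then

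$$\|WX-Y\|^2=\|WK-YZ\|^2+\text{const}.$$

The linear map $W_1\mapsto W_1K$ is surjective, and hence open. It therefore takes a local minimum of $L$ to a local minimum for the network with widths $n,d_1,\dots,d_h$ and loss $f_{YZ}$. The latter minimum is global by Theorems 6 and 7, so the former is global too.

(2) All the eigenvalues $\lambda\pm\sigma_i/\sigma_j$ are positive. By (4), each $\Sigma_{\mathcal I}$ with $\#\mathcal I=r$ is a strict local minimum of $\ell_\lambda|_{\mathcal M_r}$. For $\mathcal I\ne\{1,\dots,r\}$, its value $\sum_{i\in\mathcal I^c}\sigma_i^2$ exceeds the value at $\Sigma_{\{1,\dots,r\}}$, so it is not global. By Theorem 6, its factorizations are non-global local minima of $\ell_\lambda\circ\mu$. ∎
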